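# An Elementary Proof of the Risk Bound and Rank Consistency for Nonparametric Matrix Response Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brain imaging experiments often record one matrix for each value of a covariate such as time. Hu, Pan, Kong and Shen (2021) estimate the mean matrix by kernel smoothing with a nuclear norm penalty, and they give a risk bound and a rank consistency theorem. We derive both from one inequality for the residual of singular value thresholding and one moment calculation. The proof uses only the singular value decomposition, the inequalities of Markov and Chebyshev, and the law of large numbers. It covers all the original rates, tuning parameters and dimension regimes, and it needs finite variance in place of Gaussian errors. The original statements leave a few conditions implicit. We state these conditions and show by examples that the theorems are false without them.

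## 1. Introduction

### 1.1 Motivation

A calcium imaging video is a sequence of images, and a dynamic connectivity study produces a sequence of covariance matrices. In both examples the response is a noisy matrix whose mean varies nonlinearly with time and may have low rank. Hu et al. (2021) proposed to estimate this mean by kernel-weighted least squares with a nuclear norm penalty. Their main results, numbered Theorems 3 and 4 in their Supporting Information, bound the error of the estimator and state that it finds the true rank.

Computing the estimator takes one weighted average and one singular value decomposition (SVD). This paper shows that its theory can follow the same two steps.

### 1.2 Challenges and contributions

The original argument quotes nine lemmas and adds three propositions. For the risk bound, it combines the framework of Negahban et al. (2012) with restricted strong convexity, Hoeffding's inequality, Gordon's theorem and Gaussian concentration. For the rank, it follows Bach (2008) through the subdifferential and directional derivative of the nuclear norm and a limiting optimization problem.

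We know of no other proof of these two theorems, but there is closely related work. Koltchinskii et al. (2011) proved oracle inequalities for nuclear norm penalization by a subdifferential argument; Bunea et al. (2011) obtained rank consistency from Weyl's inequality and bounds on the spectral norm of the noise; Chen et al. (2013) extended that approach to adaptive soft thresholding; Zhou (2019) studied penalized local polynomials for matrix-valued functions.

The first two of these papers suggest a shorter route, which has two drawbacks. It still needs separate arguments for risk and rank, together with a random matrix estimate. Also, the oracle inequality requires the penalty to dominate the spectral norm of the error, which the tuning in the stated risk bound does not guarantee.

Our approach is to study the part of the matrix that thresholding removes. If $B$ is obtained by soft thresholding the singular values of $A$ at level $\lambda$, then for every matrix $G$ of the same size,

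$$
\lambda^2\operatorname{rank}(B)\ \le\ \|A-B\|_F^2\ \le\ \lambda^2\operatorname{rank}(G)+\|A-G\|_F^2. \tag{1}
$$

This gives three simplifications. First, (1) controls both the error and the rank of $B$, so the two theorems have one proof. Second, it holds for every $\lambda>0$, so the stated tuning needs no adjustment. Third, the error enters only through a sum of squares. No random matrix theory, exponential inequality or singular value perturbation theorem is needed.

The ingredients are classical. The upper bound in (1) is equivalent to the theorem of Eckart and Young (1936). Its left side is the minimum of the rank-penalized least squares criterion, as computed by Bunea et al. (2011, proof of Proposition 1) and Koltchinskii et al. (2011, proof of Corollary 2). We prove it directly by the averaging argument familiar from the maximum principle of Fan (1949). A similar error bound, without a conclusion about rank, follows from the non-expansiveness of thresholding (Ma et al., 2011, Lemma 1). Our splitting of the noise into diagonal and off-diagonal terms is standard in high-dimensional testing (Bai and Saranadasa, 1996). Our contribution is the reduction of both theorems to these elementary steps.

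## 2. Method

### 2.1 Model

The data are independent and identically distributed (i.i.d.) pairs $(X_i,Y_i)\in\mathbb R^s\times\mathbb R^{p\times q}$, $1\le i\le n$, with

$$
Y_i=g(X_i)+E_i,\qquad \mathbb E(E_i\mid X_i)=0.
$$

The covariates have density $f$ with support $\mathcal X$, and the target is $g(x)$ at a point $x\in\mathcal X$. For a kernel density $K$ and a bandwidth $h>0$, put

$$
K_H(u)=h^{-s}K(u/h),\qquad w_i=\frac1nK_H(x-X_i),\qquad \widehat f=\sum_{i=1}^n w_i,\qquad \mu=\mathbb E\widehat f .
$$

Given $\lambda_n>0$, the estimator of Hu et al. (2021) is

$$
\widehat g(x)=\operatorname*{argmin}_{Y}\Big\{\frac12\sum_{i=1}^n w_i\|Y_i-Y\|_F^2+\lambda_n\|Y\|_*\Big\}. \tag{2}
$$

Here $\|\cdot\|_F$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_*$ is the sum of the singular values.

### 2.2 Closed form

For a matrix with SVD $A=\sum_j a_ju_jv_j^T$, let $D_\lambda(A)=\sum_j(a_j-\lambda)_+u_jv_j^T$. The following formula is due to Cai et al. (2010). A short proof is included in Section S1 of the Supporting Information.

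**Proposition 1.** *Let $S=\sum_i w_i\{Y_i-g(x)\}$. If $\widehat f>0$, then (2) has a unique solution, given by*

$$
\widehat f\,\widehat g(x)=D_{\lambda_n}\{\widehat f g(x)+S\}.
$$

## 3. Theory

Let $r=\operatorname{rank}\{g(x)\}$, and let $d_j(A)$ be the $j$th largest singular value of $A$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants. We write $\alpha$ for the smoothness index called $\alpha_2$ by Hu et al.

We allow $p,q,g,x$ and $r$ to depend on $n$. The kernel, $s$, $\alpha$ and the constants in the assumptions are fixed. The letters $c$ and $C$ denote positive constants, free of $n$, that may change between occurrences.

Assumptions 1–4 are those of Hu et al. (2021).

**Assumption 1.** For all $j,k$, we have $|g_{jk}(y)-g_{jk}(z)|\le C\|y-z\|^\alpha$ whenever $\|y-z\|<\delta$, where $\alpha,\delta>0$. The entries of each $E_i$ are i.i.d.

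**Assumption 2.** $npqh^{2\alpha+s}\to\infty$, $nh^{2s}\to\infty$ and $pqh^{2\alpha}\to0$.

**Assumption 3.** $K\le k_{\max}$, and $0<c_f\le f\le C_f$ on $\mathcal X$.

**Assumption 4.** Each of the following tends to zero:

$$
\frac{p\wedge q}{\sqrt n},\qquad \frac{\{pq(p\wedge q)\}^{1/2}h^\alpha}{\lambda_n},\qquad \lambda_n(p\wedge q)^2,\qquad \frac{pq(p\wedge q)}{n\lambda_n^2}.
$$

The original proof uses three more properties. It takes the errors to be $N(0,\sigma^2)$ given the covariates, it discards observations at distance much larger than $h$ from $x$, and it uses $\mu-f(x)\to0$. We need only the following weaker versions.

**Assumption 5.**

(i) The errors are independent of the covariates, and their entries have a fixed law with variance $\sigma^2<\infty$.

(ii) Either $K$ has bounded support, or $\int\|u\|^\alpha K(u)\,du<\infty$ and $|g_{jk}(y)-g_{jk}(x)|\le C$ for all $j,k$ and $y\in\mathcal X$.

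(iii) $\mu\ge c_0>0$ for all large $n$.

When $\mathcal X$ is a fixed bounded convex set, the bound on $g$ in (ii) follows from Assumption 1, so the Gaussian kernel is allowed. Part (iii) follows from Assumption 3 and $h\to0$ at points a fixed distance inside $\mathcal X$, and it also allows boundary points. Section S5 shows that none of (i)–(iii) can be deleted.

Both theorems use the bandwidths

$$
h_1=\Big(\frac{\log n}{n}\Big)^{\frac1{2\alpha+s}\wedge\frac1{2s}},\qquad h_2=n^{-\frac1{2\alpha+s}}\vee\Big(\frac{\log n}{n}\Big)^{\frac1{2s}}.
$$

**Theorem 1 (risk bound).** *Let Assumptions 1–3 and 5 hold, and let $r\ge1$.*

*(1) For fixed $p$ and $q$, take $h\asymp h_1$ and $\lambda_n\asymp h^\alpha$. With probability tending to one,*

$$
\|\widehat g(x)-g(x)\|_F^2\le Cr\Big(\frac{\log n}{n}\Big)^{\frac{2\alpha}{2\alpha+s}\wedge\frac\alpha s}.
$$

*(2) For $p\vee q\to\infty$ with $p\vee q=o(h_2^{-\alpha})$, take $h\asymp h_2$ and $\lambda_n\asymp(pq)^{1/2}h^\alpha$. With probability tending to one,*

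$$
\|\widehat g(x)-g(x)\|_F^2\le Cpqr\Big\{n^{-\frac{2\alpha}{2\alpha+s}}\vee\Big(\frac{\log n}{n}\Big)^{\frac\alpha s}\Big\}.
$$

*If $r=0$, both bounds hold with $r$ replaced by $1$. They hold with $r=0$ itself when $\lambda_n/\{(pq)^{1/2}h^\alpha\}$ exceeds a sufficiently large constant.*

The original proof chooses such a large constant in all cases. Theorem 1 needs it only for $r=0$, where the bound says that $\widehat g(x)$ is exactly zero and can otherwise fail (Example 2).

For rank consistency, the three original regimes are as follows.

- **(C1)** $p,q$ are fixed, $h\asymp h_1$ and $\lambda_n\asymp h^\alpha\log n$.
- **(C2)** $p\wedge q$ is bounded, $p\vee q\to\infty$, $(\log n)^2(p\vee q)=o(h_2^{-2\alpha})$, $h=h_2$ and $\lambda_n\asymp(p\vee q)^{1/2}h^\alpha\log n$.
- **(C3)** $p\asymp q\to\infty$, $h\asymp h_2$, $(\log n)^{2/7}p=o(h^{-2\alpha/7})$ and $\lambda_n\asymp p^{3/2}h^\alpha\log n$.

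Define the ratio of signal to penalty by $\gamma_n=\mu\,d_r\{g(x)\}/\lambda_n$, with $\gamma_n=\infty$ if $r=0$.

**Theorem 2 (rank consistency).** *Let Assumptions 1–5 and one of (C1)–(C3) hold. Then $\|\widehat g(x)-g(x)\|_F\to0$ in probability and $P[\operatorname{rank}\{\widehat g(x)\}\le r]\to1$. Moreover,*

$$
P[\operatorname{rank}\{\widehat g(x)\}=r]\longrightarrow
\begin{cases}1&\text{if }\liminf\gamma_n>1,\\[2pt] 0&\text{if }\limsup\gamma_n<1.\end{cases}
$$

*In particular, $\widehat g(x)$ is rank consistent if $g(x)$ is a fixed matrix, or more generally if its nonzero singular values stay bounded away from zero.*

The original statement has no condition on the singular values, and its proof expands the nuclear norm around $g(x)$ as around a fixed matrix. For a fixed matrix our condition is automatic. In (C2) and (C3) the matrix changes with $n$. The second limit shows that a condition is then unavoidable and that the constant $1$ cannot be lowered; see also Example 1.

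Since $x$ may be any sequence, the probabilities in both theorems converge uniformly over points that satisfy the hypotheses with common constants. This is the uniformity addressed by the original proof, which treats one $x$ at a time. A supremum over $x$ inside the probability would make Theorem 1 false (Example 4).

## 4. Discussion

The proof gives, with probability tending to one,

$$
\|\widehat g(x)-g(x)\|_F^2\le C\,(r\lambda_n^2+pqh^{2\alpha}) \tag{3}
$$

for every $\lambda_n>0$, with no upper limit on $p$ or $q$. The second term is the usual bound for entrywise kernel smoothing, and the first is the cost of shrinkage. Thus Theorem 1 asks only that thresholding not add too much error, which is why a Frobenius bound on the noise is enough.

The argument also permits smaller penalties. Taking $\lambda_n\le(p\vee q)^{1/2}h^\alpha$ in (3) removes the factor $r$ from Theorem 1. The conclusions about rank use Assumption 4 only through $(pq)^{1/2}h^\alpha=o(\lambda_n)$ and, for the last assertion, $\lambda_n\to0$. Hence $p^{3/2}$ may be replaced by $p$ in (C3).

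The method has limits. It gives no exponential tail bounds, and it does not decide rank recovery when $\gamma_n\to1$. It also does not show that low rank reduces the variance. Bounds of that kind, such as those of Koltchinskii et al. (2011) and Zhou (2019), use spectral estimates and go beyond the two theorems considered here.

## References

Numbered results in Bunea et al., Koltchinskii et al. and Ma et al. refer to the arXiv versions.

Bach, F. R. (2008). Consistency of trace norm minimization. *Journal of Machine Learning Research* **9**, 1019–1048.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica* **6**, 311–329.

Bunea, F., She, Y., and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Annals of Statistics* **39**, 1282–1309. arXiv:1004.2995.

Cai, J.-F., Candès, E. J., and Shen, Z. (2010). A singular value thresholding algorithm for matrix completion. *SIAM Journal on Optimization* **20**, 1956–1982.

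Chen, K., Dong, H., and Chan, K.-S. (2013). Reduced rank regression via adaptive nuclear norm penalization. *Biometrika* **100**, 901–920.

Eckart, C. and Young, G. (1936). The approximation of one matrix by another of lower rank. *Psychometrika* **1**, 211–218.

Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences* **35**, 652–655.

Hu, W., Pan, T., Kong, D., and Shen, W. (2021). Nonparametric matrix response regression with application to brain imaging data analysis. *Biometrics* **77**, 1227–1240. arXiv:1904.00495.

Koltchinskii, V., Lounici, K., and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics* **39**, 2302–2329. arXiv:1011.6256.

Ma, S., Goldfarb, D., and Chen, L. (2011). Fixed point and Bregman iterative methods for matrix rank minimization. *Mathematical Programming* **128**, 321–353. arXiv:0905.1643.

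Negahban, S. N., Ravikumar, P., Wainwright, M. J., and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science* **27**, 538–557.

Zhou, F. (2019). Nonparametric estimation of low rank matrix valued function. *Electronic Journal of Statistics* **13**. arXiv:1802.06292.

---

## Supporting Information

Sections S1–S4 contain the complete proof and use no result from the references. Section S5 gives counterexamples and is not part of the proof.

### S1. Proof of Proposition 1

Write $\lambda=\lambda_n$ and $A=\sum_iw_iY_i=\widehat fg(x)+S$. Multiply the objective in (2) by $\widehat f$ and put $Z=\widehat fY$. Up to an additive constant, the result is

$$
F(Z)=\tfrac12\|Z-A\|_F^2+\lambda\|Z\|_*.
$$

Let $A=\sum_ja_ju_jv_j^T$ be an SVD, let $B=D_\lambda(A)$, and put $R=A-B=\sum_j(a_j\wedge\lambda)u_jv_j^T$. Then $\langle R,B\rangle=\lambda\|B\|_*$. Since $u^TRv\le\lambda$ for all unit vectors $u,v$, expanding $Z$ in its SVD gives $\langle R,Z\rangle\le\lambda\|Z\|_*$. Therefore

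$$
F(Z)-F(B)=\tfrac12\|Z-B\|_F^2+\lambda\|Z\|_*-\langle R,Z\rangle\ge\tfrac12\|Z-B\|_F^2,
$$

so $B$ is the unique minimizer. ∎

### S2. Useful lemmas

The first lemma is deterministic.

**Lemma 1.** *Let $A,G\in\mathbb R^{p\times q}$ and $\lambda>0$. Put $B=D_\lambda(A)$, $r=\operatorname{rank}(G)$ and $e=\|A-G\|_F$. Then (1) holds, and*

*(a) $\|B-G\|_F\le\sqrt r\,\lambda+2e$;*

*(b) $\operatorname{rank}(B)\le r$ if $e<\lambda$;*

*(c) $\operatorname{rank}(B)\ge r$ if $r\ge1$ and $d_r(G)>\lambda+e$.*

*Proof.* Let $A=\sum_ja_ju_jv_j^T$ be an SVD, so that $\|A-B\|_F^2=\sum_j(a_j^2\wedge\lambda^2)$. At least $\operatorname{rank}(B)$ of these terms equal $\lambda^2$, which gives the lower bound in (1).

Let $\Pi$ be the orthogonal projection onto the column space of $G$, and put $\theta_j=\|\Pi u_j\|^2$. Then $0\le\theta_j\le1$ and $\sum_j\theta_j\le\operatorname{tr}\Pi=r$. A minimum is at most a weighted average, so

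$$
\sum_j(a_j^2\wedge\lambda^2)\le\sum_j\{\theta_j\lambda^2+(1-\theta_j)a_j^2\}\le r\lambda^2+\|(I-\Pi)A\|_F^2 .
$$

Since $(I-\Pi)A=(I-\Pi)(A-G)$, the last term is at most $e^2$. This proves (1).

Part (a) follows from (1) and the triangle inequality. Part (b) follows because (1) gives $\operatorname{rank}(B)\le r+e^2/\lambda^2<r+1$.

For (c), note that the singular values of $A-B$ are at most $\lambda$. Every unit vector $z$ in the row space of $G$ therefore satisfies $\|Bz\|\ge d_r(G)-e-\lambda>0$. Thus $B$ is injective on a space of dimension $r$. ∎

The second lemma contains all the probability. Put $t_n=nh^{2\alpha+s}$. In every case of Theorems 1 and 2,

$$
h\to0,\qquad t_n\ge c,\qquad pq\,t_n\to\infty. \tag{4}
$$

Indeed, the two limits follow from Assumption 2, and both $h_1$ and $h_2$ are at least $n^{-1/(2\alpha+s)}$ for $n\ge3$.

**Lemma 2.** *Under Assumptions 1, 3 and 5 and condition (4), $\widehat f/\mu\to1$ in probability, and there is a constant $C_0$ such that*

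$$
P\{\|S\|_F\le C_0(pq)^{1/2}h^\alpha\}\to1.
$$

*Proof.* Put $m=pq$ and $\rho(y)=1\wedge\|y-x\|^\alpha$. For large $n$, Assumptions 1 and 5(ii) give $|g_{jk}(y)-g_{jk}(x)|\le C\rho(y)$ whenever $y\in\mathcal X$ and $K_H(x-y)>0$. Hence

$$
\|S\|_F\le C\sqrt m\,b+\|N\|_F,\qquad\text{where}\quad b=\sum_iw_i\rho(X_i),\quad N=\sum_iw_iE_i. \tag{5}
$$

*The weights.* A change of variables gives $\mu\le C_f$ and $\mathbb Eb\le C_fh^\alpha\int\|u\|^\alpha K(u)\,du$. Both $\widehat f$ and $b$ are sums of independent nonnegative terms bounded by

$$
\frac{k_{\max}}{nh^s}=\frac{k_{\max}h^{2\alpha}}{t_n}\le Ch^{2\alpha}. \tag{6}
$$

Each variance is at most this bound times the mean, so $\operatorname{var}\widehat f\le Ch^{2\alpha}$ and $\operatorname{var}b\le Ch^{3\alpha}$. By Chebyshev's inequality and $\mu\ge c_0$, we have $\widehat f/\mu\to1$ in probability and $P(b\le Ch^\alpha)\to1$.

*The noise.* Put $v=\sum_iw_i^2$, so that $v\le k_{\max}\widehat f\,h^{2\alpha}/t_n$ by (6). Expanding the square,

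$$
\frac{\|N\|_F^2}{m}-\sigma^2v=\sum_iw_i^2\Big(\frac{\|E_i\|_F^2}{m}-\sigma^2\Big)+\frac2m\sum_{i<l}w_iw_l\langle E_i,E_l\rangle .
$$

The variables $\langle E_i,E_l\rangle$, $i<l$, are centered and uncorrelated, with variance $m\sigma^4$. Given the covariates, the last term thus has second moment at most $2\sigma^4v^2/m$. It follows that

$$
\mathbb E\Big|\frac{\|N\|_F^2}{m}-\sigma^2v\Big|\le\eta_m\,\mathbb Ev\le Ch^{2\alpha}\frac{\eta_m}{t_n},
\qquad\text{where}\quad
\eta_m=\mathbb E\Big|\frac{\|E_1\|_F^2}{m}-\sigma^2\Big|+\sigma^2\sqrt{\frac2m}.
$$

The sequence $\eta_m$ is bounded. It tends to zero as $m\to\infty$, by the $L^1$ law of large numbers for the squared entries of $E_1$. By (4), $t_n\ge c$ and $m\vee t_n\to\infty$, so $\eta_m/t_n\to0$. Markov's inequality now gives

$$
\|N\|_F^2/m\le\sigma^2v+h^{2\alpha}\le Ch^{2\alpha}
$$

with probability tending to one. Substituting both bounds in (5) completes the proof. ∎

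### S3. Proof of Theorem 1

By Lemma 2, with probability tending to one,

$$
\widehat f\ge c_0/2\qquad\text{and}\qquad\|S\|_F\le C_0(pq)^{1/2}h^\alpha.
$$

On this event, Proposition 1 lets us apply Lemma 1 with

$$
G=\widehat fg(x),\qquad A=G+S,\qquad B=\widehat f\,\widehat g(x),\qquad\lambda=\lambda_n,\qquad e=\|S\|_F. \tag{7}
$$

Part (a) gives

$$
\|\widehat g(x)-g(x)\|_F\le\frac2{c_0}\big\{\sqrt r\,\lambda_n+2C_0(pq)^{1/2}h^\alpha\big\},
$$

which proves (3). In both cases of the theorem $\lambda_n\asymp(pq)^{1/2}h^\alpha$, so the squared error is at most $Cpq(r\vee1)h^{2\alpha}$. Substituting $h\asymp h_1$ or $h\asymp h_2$ gives the stated rates. If $r=0$ and $\lambda_n>C_0(pq)^{1/2}h^\alpha$, part (b) gives $\widehat g(x)=0$. ∎

### S4. Rank consistency: proof of Theorem 2

Consistency follows from (3), because $r\lambda_n^2\le(p\wedge q)\lambda_n^2\to0$ and $pqh^{2\alpha}\to0$.

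Keep the notation (7). By Lemma 2 and Assumption 4,

$$
e/\lambda_n=o_p(1),\qquad\text{and, if } r\ge1,\qquad d_r(G)/\lambda_n=\gamma_n\{1+o_p(1)\}.
$$

The following statements therefore hold with probability tending to one. Lemma 1(b) gives $\operatorname{rank}(B)\le r$, which settles the case $r=0$. If $\liminf\gamma_n>1$, Lemma 1(c) gives $\operatorname{rank}(B)\ge r$.

If $\limsup\gamma_n<1$, let $G'$ be $G$ with the last nonzero term of its SVD deleted. Then $\|A-G'\|_F\le e+d_r(G)<\lambda_n$, and Lemma 1(b) applied to $G'$ gives $\operatorname{rank}(B)\le r-1$.

Finally, $\mu\ge c_0$ and $\lambda_n\to0$. So $\gamma_n\to\infty$ whenever the nonzero singular values of $g(x)$ stay bounded away from zero. ∎

### S5. Additional examples

In all examples $s=\alpha=1$ and the $X_i$ are uniform on $[-1,1]$. Unless stated otherwise, $x=0$, $K$ is the uniform density on $[-1,1]$, the errors are standard normal, $p=q=1$, and $\lambda_n=h=(\log n/n)^{1/3}$. Assumptions 1–3 hold throughout. When $q=1$, thresholding moves a matrix by at most $\lambda_n$ in Frobenius norm, so

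$$
\widehat f\,\|\widehat g(x)-g(x)\|_F\ge\|S\|_F-\lambda_n. \tag{8}
$$

**Example 1 (weak signal).** Let $h=n^{-1/3}$ and $p=\lceil\log n\rceil$. Take either $q=1$ and $\lambda_n=p^{1/2}h\log n$, or $q=p$ and $\lambda_n=p^{3/2}h\log n$. Let $g$ be the constant matrix whose only nonzero entry is $1/n$. Assumptions 1–5 hold, together with (C2) or (C3) respectively. But $r=1$ and $\gamma_n\to0$, so the probability of finding the true rank tends to zero.

**Example 2 (rank zero).** Let $g(y)=|y|$ and $\lambda_n=h/8$, so that $r=0$. Here $\mathbb ES=h/4$ and $\operatorname{var}S\le C/(nh)=o(h^2)$. With probability tending to one, $S>\lambda_n$ and hence $\widehat g(0)\ne0$.

**Example 3 (the three parts of Assumption 5).** In each case below $r=1$, only the indicated part of Assumption 5 fails, and the conclusion of Theorem 1(1) is false.

(i) Let $g\equiv1$, and let the errors be symmetric stable of index $4/3$, so that they have mean zero. The number $k$ of covariates in $[-h,h]$ satisfies $k/(nh)\to1$ in probability. Given $k$, the variable $S$ has the law of $k^{3/4}E_1/(2nh)$. Since $(nh)^{-1/4}/h\to\infty$, we have $|S|/h\to\infty$ in probability. As $\widehat f\to1/2$, (8) contradicts the bound.

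(ii) Let $K(u)=1/\{\pi(1+u^2)\}$ and $g(y)=1+|y|$. Then $\mathbb ES=(2\pi)^{-1}h\log(1+h^{-2})$ and $\operatorname{var}S\le C/(nh)=o(h^2)$. Again $|S|/h\to\infty$ and $\widehat f\to1/2$ in probability, and (8) applies.

(iii) Let $x=1$ and $g\equiv1$, and let $K$ be uniform on $[-1,0]$. Almost surely every weight is zero, so $\widehat g(x)=0$.

**Example 4 (supremum over $x$).** In Theorem 1(2), take $q=1$, $p=\lceil\log\log n\rceil$, $h=n^{-1/3}$, $\lambda_n=p^{1/2}h$ and a nonzero constant $g$. Choose $\lfloor1/h\rfloor$ disjoint open intervals of length $2h$ in $[-1,1]$. By Chebyshev's inequality and a union bound, all of them contain between $nh/2$ and $3nh/2$ covariates with probability at least $1-4/(nh^2)$, which tends to one.

Condition on such covariates. At the midpoints of the intervals, $\widehat f\le3/4$, and the first entries of $S$ are independent centered normal variables with variance at least $h^2/8$. Their maximum exceeds $ch(\log n)^{1/2}$ with probability tending to one. By (8), the largest squared error over the midpoints is then at least $ch^2\log n$, which is of larger order than the pointwise bound $Cph^2$.
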